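\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\let\hat\widehat
\let\tilde\widetilde
\newcommand{\T}{\intercal}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\Ml}{M_{\lambda\lambda}}
\newcommand{\Mf}{M_{ff}}
\newcommand{\av}[1]{\|#1\|_{\rm av}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}

\title{\bf A Short Proof of Asymptotic Normality for\\ Generalized Latent Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
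\maketitle

\begin{abstract}
Generalized latent factor models describe discrete and continuous responses through a few unobserved traits. Cui and Xu established consistency and asymptotic normality of the joint maximum likelihood estimator in these models under six identifiability conditions. Their proof rests on a detailed analysis of the inverse of a penalized Hessian of growing dimension. We give a short, self-contained proof in which this matrix never appears. A quadratic extension of the log-likelihood removes the constraints. A deterministic lemma then shows that the global maximizer is close, row by row, to any suitable point with a small score. We apply the lemma at the linear approximation that we wish to prove. The assumptions are weaker than in the original work, and the uniform error bound is sharper. We also show by an example that, under three of the six conditions, the original statement for the factors needs an additional restriction.
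\end{abstract}

\section{Introduction}\label{sec:intro}

Generalized latent factor models are used in psychometrics and econometrics to explain the responses of $N$ individuals to $J$ items by $K$ latent factors. The factors and loadings are determined only up to an invertible transformation, so they are estimated under identifiability conditions, such as prescribed zeros in the loading matrix. \citet{CX}, henceforth CX, developed likelihood inference under six such conditions. Their main result is the asymptotic normality of the estimated loadings (their Theorem~5). It comes with companion results for the factors and their second-moment matrix (Theorems~6 and~7), and it builds on average and uniform error bounds (Theorems~3 and~4).

Three difficulties account for the length of their proof, which occupies Sections H--J of their supplement. First, the likelihood is maximized over a box and under equality constraints, so the score need not vanish at the estimator. Second, the Hessian has dimension $K(N+J)$ and is nearly singular. CX add a penalty and prove a nine-part lemma on the resulting matrix and its inverse. Third, each identifiability condition is handled by its own calculation.

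\subsection{Overview of Contribution}

We replace each of these three parts by a short argument.
\begin{enumerate}[label=(\arabic*),leftmargin=0.8cm]
\item We continue each log-likelihood term quadratically beyond the range that the box can reach, and maximize over \emph{all} matrices of rank at most $K$. This problem has neither a box nor an identifiability condition. At the end we observe that its solutions are feasible for the original problem.
\item We do not solve the score equations. We write down the expected answer, in which each loading is estimated as if the factors were known and vice versa. One Taylor expansion shows that the score at this point has order $1/(N\wedge J)$. Comparing two likelihood values then shows that the maximizer lies within that distance (Lemma~\ref{lem:stab}).
\item One application of the implicit function theorem in dimension $K^2$ treats all six identifiability conditions.
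\end{enumerate}
Every matrix that we invert has fixed dimension. The only probabilistic tools are a moment inequality, Bernstein's inequality and the central limit theorem, all for sums of independent scalars.

We obtain Theorems 3, 4, 5 and 7 of CX under all six conditions, and their Theorem~6 under three of them, with no added restriction on $N$ and $J$. Under the other three conditions Theorem~6 is false as stated (Example~\ref{ex}), and we prove it when $\sqrt J/N\to0$. We specify the limiting covariances through the linear equations from which CX derive them, because some of their printed solutions contain slips (Remark~\ref{rem:cov}).

\subsection{Related Work}

Expansions based on a penalized Hessian were used for nonlinear factor models by \citet{CFW} and \citet{Wang}. Recent work refines this approach. \citet{TSH} remove eigengap conditions in network models by a penalty derived from Procrustes alignment. \citet{CXa} use a related regularizer to study gradient descent, and \citet{CXb} treat block structured models. \citet{HG} obtain row-wise expansions for gradient descent through a leave-one-out coupling of the iterates. They allow missing data and weak signals, which we do not consider. Our proof needs neither a penalty nor an analysis of iterates.

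Several of its ingredients are known. The first inequality in the proof of Lemma~\ref{lem:stab} is the usual consistency argument for low-rank likelihoods, and CX also begin with it. \citet{CL} pass from average to entrywise error by row-wise regressions. \citet{CCFMY} study a convex estimator in matrix completion by showing that it is close to an approximate stationary point of a factorized objective. Our strategy is of this kind, but their point is built by gradient descent and ours is explicit. The cross terms $a_j$ of Section~\ref{sec:oracle} also occur in CX. Moving between identifiability conditions by a $K\times K$ matrix follows \citet{BN} and CX, and implicit differentiation of rotation constraints goes back at least to \citet{AJ}. Finally, modifying a function outside a region, and checking afterwards that the solution stays inside, is a standard truncation device. Our contribution is to combine these ideas so that the Hessian analysis becomes unnecessary.

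Section~\ref{sec:setup} describes the model and the estimator. Section~\ref{sec:results} states the results, and Section~\ref{sec:end} concludes. Complete proofs follow in the Supplementary Material.

\medskip\noindent\textbf{Notation.}
Put $n=N\wedge J$, $\ell=\log(NJ)$ and $[p]=\{1,\dots,p\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. If $B$ has $p$ rows, then $\av B=p^{-1/2}\|B\|_F$. Submatrices are written $B_{[\mathcal S_1,\mathcal S_2]}$, where a blank keeps all indices and $-r$ removes index $r$. Given vectors $x_1,\dots,x_p$, the symbol $x$ denotes the matrix with rows $x_k^\T$. The coordinate vectors of $\RR^K$ are $e_1,\dots,e_K$. All limits are taken as $N,J\to\infty$ with $K$ fixed.

\section{Model Setup and Identifiability Conditions}\label{sec:setup}

\subsection{Model Setup}

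The responses $Y_{ij}$, $i\in[N]$, $j\in[J]$, are independent. Each has a density or mass function $g_{ij}(\cdot\mid\lambda_j^\T f_i)$ of known form, where $\lambda_j,f_i\in\RR^K$ are the rows of the loading matrix $\Lambda$ and the factor matrix $F$. Put $l_{ij}(\eta)=\log g_{ij}(Y_{ij}\mid\eta)$. The log-likelihood depends only on $\Theta=F\Lambda^\T$:
\[
L(\Theta)=\sum_{i=1}^N\sum_{j=1}^J l_{ij}(\Theta_{ij}).
\]
Let $\Ml=J^{-1}\Lambda^\T\Lambda$ and $\Mf=N^{-1}F^\T F$. A star marks true values, and $\eta^*_{ij}=\lambda_j^{*\T}f_i^*$.

\subsection{Identifiability Conditions}

The pairs $(\Lambda,F)$ and $(\Lambda G,FG^{-\T})$ have the same likelihood for every invertible $G$. CX remove this freedom by one of the conditions IC$^{(S)}$ below. In IC$^{(1)}$ and IC$^{(4)}$, given sets $\cA_r\subset[J]$ prescribe $\lambda_{jr}=0$ for $j\in\cA_r$. In IC$^{(1)}$ the columns are labeled in order of increasing $|\cA_r|$.
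\begin{center}
\begin{tabular}{lll}
\toprule
&Factors&Loadings\\
\midrule
IC$^{(0)}$&$\Mf=I$&$\Ml$ diagonal with distinct diagonal entries\\
IC$^{(1)}$&$\Mf=I$&$|\cA_r|=r-1$, and $\Lambda_{[\cA_r,1:r-1]}$ invertible for $r\ge2$\\
IC$^{(2)}$&$\Mf=I$&$\Lambda_{[1:K,]}$ lower triangular and invertible\\
IC$^{(3)}$&$\Mf$ diagonal&$\Lambda_{[1:K,]}$ lower triangular with unit diagonal\\
IC$^{(4)}$&$\Mf$ has unit diagonal&$|\cA_r|=K-1$ and $\Lambda_{[\cA_r,-r]}$ invertible for all $r$\\
IC$^{(5)}$&unrestricted&$\Lambda_{[1:K,]}=I$\\
\bottomrule
\end{tabular}
\end{center}
Let $\cA$ be the set of items that have a prescribed loading, so $\cA=\emptyset$ when $S=0$. The design does not change with $N$ and $J$. As in CX, the inverses of the blocks in the table are treated as constants. That is, $\Lambda^*_{[\cA,]}$ is fixed, or more generally stays in a compact set on which these blocks are invertible.

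\subsection{Maximum Likelihood Estimation under Identifiability Conditions}

Fix $S\in\{0,\dots,5\}$. The estimator is any solution of
\begin{equation}\label{eq:mle}
(\hat\Lambda,\hat F)\in\mathop{\arg\max}_{\|\Lambda\|_{\max}\le D,\ \|F\|_{\max}\le D}L(F\Lambda^\T)\quad\text{subject to IC}^{(S)}.
\end{equation}
As in CX, all statements about it hold after a suitable signed permutation of its columns.

\section{Theoretical Results}\label{sec:results}

We use three assumptions. Each is implied by the assumption with the same number in CX.

\begin{assumption}\label{as1}
$\|\Lambda^*\|_{\max}\le D/2$ and $\|F^*\|_{\max}\le D/2$. The matrices $\Ml^*$ and $\Mf^*$ have positive definite limits. If $S=0$, the limit of $\Ml^*$ has distinct eigenvalues.
\end{assumption}

\begin{assumption}\label{as2}
Each $l_{ij}$ is three times differentiable. There are constants $0<b_L\le b_U$ such that $b_L\le-l_{ij}''(\eta)\le b_U$ and $|l_{ij}'''(\eta)|\le b_U$ for $|\eta|\le KD^2$. The variables $l'_{ij}(\eta^*_{ij})$ have uniformly bounded sub-exponential norms.
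\end{assumption}

\begin{assumption}\label{as3}
$\log(NJ)/(N\wedge J)\to0$.
\end{assumption}

\begin{theorem}[Uniform and Average Consistency]\label{thm:cons}
Let $(\Lambda^*,F^*)$ satisfy IC$^{(S)}$, and let Assumptions \ref{as1}--\ref{as3} hold. For each $\delta>1$ there is a constant $C_\delta$ such that the following hold for large $N$ and $J$.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-n^{-\delta}$, problem \eqref{eq:mle} has a solution, and every solution satisfies
\[
\max_j\|\hat\lambda_j-\lambda_j^*\|+\max_i\|\hat f_i-f_i^*\|\le C_\delta\sqrt{\ell/n}.
\]
\item If $S=0$, then with probability at least $1-n^{-\delta}$,
\[
\av{\hat\Lambda-\Lambda^*}^2\le C_\delta(N^{-1}+J^{-2}),\qquad \av{\hat F-F^*}^2\le C_\delta(J^{-1}+N^{-2}).
\]
\item If $S\ge1$ and $1\le\epsilon_N\le N$, then with probability at least $1-e^{-\epsilon_N}-n^{-\delta}$,
\[
\av{\hat\Lambda-\Lambda^*}^2\le C_\delta(\epsilon_NN^{-1}+J^{-2}),\qquad \av{\hat F-F^*}^2\le C_\delta(\epsilon_NN^{-1}+J^{-1}).
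\]
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) are Theorem~3 of CX. Part (i) improves their Theorem~4 by at least a factor $\log J$ for the loadings and $\log N$ for the factors.

We turn to the limiting distributions. Put $z_{ij}=l'_{ij}(\eta^*_{ij})$ and $w_{ij}=-l''_{ij}(\eta^*_{ij})$, and define
\begin{equation}\label{eq:oracle}
\xi_j=\Big(\sum_i\EE w_{ij}\,f_i^*f_i^{*\T}\Big)^{-1}\sum_iz_{ij}f_i^*,\qquad
\zeta_i=\Big(\sum_j\EE w_{ij}\,\lambda_j^*\lambda_j^{*\T}\Big)^{-1}\sum_jz_{ij}\lambda_j^*.
\end{equation}
These are the first-order errors in estimating $\lambda_j^*$ with known factors and $f_i^*$ with known loadings. The identifiability condition adds a small transformation $I+X$. For $S=0$ let $X=0$. For $S\ge1$ let $X\in\RR^{K\times K}$ solve the $K^2$ linear equations
\begin{equation}\label{eq:X}
\begin{aligned}
(\xi_j+X^\T\lambda_j^*)_r&=0&&\text{for each prescribed loading }\lambda_{jr},\\
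(X\Mf^*+\Mf^*X^\T)_{rs}&=0&&\text{for each prescribed entry $(r,s)$ of $\Mf$, }r\le s.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:id}, the solution is unique. It is linear in $(\xi_k)_{k\in\cA}$. Let $D_{(j)}$ select the free coordinates of $\lambda_j$, and let $\mathrm{free}(\cdot)$ list the entries on or above the diagonal at the positions where $\Mf$ is not prescribed. The leading terms of the estimation errors will be
\begin{equation}\label{eq:forms}
D_{(j)}(\xi_j+X^\T\lambda_j^*),\qquad \zeta_i-Xf_i^*,\qquad-\mathrm{free}(X\Mf^*+\Mf^*X^\T).
\end{equation}
Define the sandwich matrix
\[
\Phi_j=\Big(\sum_iw_{ij}f_i^*f_i^{*\T}\Big)^{-1}\Big(\sum_iz_{ij}^2f_i^*f_i^{*\T}\Big)\Big(\sum_iw_{ij}f_i^*f_i^{*\T}\Big)^{-1},
\]
and define $\Psi_i$ in the same way, with $\lambda_j^*$ in place of $f_i^*$ and sums over $j$. Let $\Sigma_{\lambda,j}$, $\Sigma_{f,i}$ and $\Sigma_M$ be the covariance matrices that the three forms in \eqref{eq:forms} would have if the $\xi_k$ and $\zeta_i$ were independent with covariances $\Phi_k$ and $\Psi_i$. For example, $\Sigma_{\lambda,j}=\Phi_j$ when $S=0$, and $\Sigma_{\lambda,j}=\Phi_j+\sum_{r\le K}\lambda_{jr}^{*2}\Phi_r$ when $S=5$ and $j>K$.

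\begin{theorem}[Asymptotic Normality]\label{thm:main}
Let $(\Lambda^*,F^*)$ satisfy IC$^{(S)}$, and let Assumptions \ref{as1}--\ref{as3} hold. Fix $i$ and $j$.
\begin{enumerate}[label=(\roman*)]
\item If $\sqrt N/J\to0$ and $\lambda_j$ has a free coordinate, then
\[
\Sigma_{\lambda,j}^{-1/2}D_{(j)}(\hat\lambda_j-\lambda_j^*)\dto\cN(0,I).
\]
\item Suppose that (a) $\sqrt J/N\to0$, or (b) $S\in\{3,5\}$, or (c) $S=4$ and two coordinates of $(\Mf^*)^{-1}f_i^*$ stay bounded away from zero. Then
\[
\Sigma_{f,i}^{-1/2}(\hat f_i-f_i^*)\dto\cN(0,I).
\]
\item If $\sqrt N/J\to0$ and $S\in\{3,4,5\}$, then
\[
\Sigma_M^{-1/2}\,\mathrm{free}(\hat M_{ff}-\Mf^*)\dto\cN(0,I).
\]
\end{enumerate}
The conclusions remain true when the covariance matrices are evaluated at $(\hat\Lambda,\hat F)$.
\end{theorem}

\begin{remark}\label{rem:cov}
The three parts correspond to Theorems 5, 6 and 7 of CX. They derive their covariances from the same equations \eqref{eq:X} and forms \eqref{eq:forms}. To first order, their $\hat{\mathbf X}^{(S)}$ is $-X^\T$, or $-\Mf^*X^\T$ when $S=3$. Where a printed closed form disagrees with \eqref{eq:X}, the equations should be used. For instance, take unit-variance Gaussian responses, $S=4$, $K=2$, $\Lambda^*_{[1:2,]}=I$ and factor correlation $\rho$. By \eqref{eq:X}, the leading error of $\hat\lambda_{11}$ is $\xi_{11}+\rho\xi_{12}$, which has variance $1/N$. The printed solution interchanges $X_{12}$ and $X_{21}$ when computing $X_{11}$, and gives $(1+\rho^2)/\{N(1-\rho^2)\}$ to first order.
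\end{remark}

CX state part (ii) without the condition $\sqrt J/N\to0$ for every $S\ge1$. For $S\in\{1,2,4\}$, some restriction is necessary.

\begin{example}\label{ex}
Let $Y_{ij}\sim\cN(\eta^*_{ij},1)$, $K=2$, $N$ even and $J=N^3$. Let the factors repeat the pattern $\sqrt2e_1,\sqrt2e_2$, and let the loadings repeat the pattern $e_1,e_2,e_2$. The assumptions of CX hold. So do IC$^{(1)}$ with $\cA_2=\{1\}$, IC$^{(2)}$, and IC$^{(4)}$ with $\cA_1=\{2\}$ and $\cA_2=\{1\}$. In each case $X_{11}=0$, so the $(1,1)$ entry of $\Sigma_{f,1}$ is $O_p(N^{-3})$. The same is true of the matrix printed in CX. However, Section~\ref{sec:ex} shows that
\[
N(\hat f_{11}-f_{11}^*)\dto-\chi_1^2/\sqrt2 .
\]
Hence $\|\Sigma_{f,1}^{-1/2}(\hat f_1-f_1^*)\|\to\infty$ in probability. Geometrically, a rotation through an angle of order $N^{-1/2}$ moves $f_1^*$ along its own direction by order $1/N$, which here exceeds $J^{-1/2}$.
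\end{example}

\section{Conclusion}\label{sec:end}

The first-order theory of the joint maximum likelihood estimator follows from evaluating the score at one explicit point and applying a deterministic stability bound. The identifiability conditions enter only through a linear system of size $K^2$. We have not revisited the necessity of these conditions, or the extensions to intercepts and random factors in the supplement of CX. Since Lemma~\ref{lem:stab} is deterministic, it may also be useful for dependent responses and for expansions of higher order.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\large\bf Supplementary Material}\end{center}

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Quadratic extension.}
Outside $[-KD^2,KD^2]$, replace each $l_{ij}$ by its second-order Taylor polynomial at the nearer endpoint. This leaves \eqref{eq:mle} unchanged, because $|\lambda_j^\T f_i|\le KD^2$ on the box. From now on,
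\begin{equation}\label{eq:curv}
b_L\le-l_{ij}''(\eta)\le b_U,\qquad|l_{ij}''(\eta)-l_{ij}''(\eta')|\le b_U|\eta-\eta'|\qquad\text{for all }\eta,\eta'\in\RR.
\end{equation}
Thus $L$ is strongly concave on $\RR^{N\times J}$, and it attains its maximum over the closed set of matrices of rank at most $K$. We call any such maximizer a \emph{free maximizer}.

\medskip\noindent\textbf{Probability bounds.}
We use the score identities $\EE z_{ij}=0$ and $\EE z_{ij}^2=\EE w_{ij}$. They follow by differentiating $\EE\exp\{l_{ij}(\eta^*_{ij}+t)-l_{ij}(\eta_{ij}^*)\}=1$ twice at $t=0$. For small $t$, Assumption~\ref{as2} dominates the derivatives by an integrable function $C(1+z_{ij}^2)e^{c|z_{ij}|}$.

We write $a\lesssim b$ or $a=O(b)$ for a bound with a constant independent of $N,J,i,j$. A statement holds \emph{w.h.p.} if, for every $\delta>1$, it holds with probability at least $1-n^{-\delta}$ for large $N,J$, with constants that may depend on $\delta$. Any fixed number of such statements hold jointly w.h.p.

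Write $x=O_*(a)$ if $(\EE\|x\|^q)^{1/q}\le C_qa$ for every $q\ge1$, uniformly in all indices. By the inequalities of H\"older and Minkowski, these orders multiply, and they are preserved by averages and root mean squares. We use three standard facts.
\begin{enumerate}[label=(P\arabic*),leftmargin=1.2cm]
\item If $x_1,\dots,x_p$ are independent and $O_*(a)$, then $p^{-1}\sum_k(x_k-\EE x_k)=O_*(a/\sqrt p)$. This follows from the Marcinkiewicz--Zygmund inequality \citep[Section 10.3]{CT}.
\item If $x=O_*(a)$ and $\varepsilon>0$ is fixed, then $\|x\|\le n^\varepsilon a$ w.h.p., by Markov's inequality. With (P1), it follows that an average of at least $n$ independent $O_*(a)$ variables is $O(a)$ w.h.p.
\item If $x_1,\dots,x_p$ are independent with bounded sub-exponential norms, then Bernstein's inequality \citep[Theorem 2.8.1]{V} gives, for $t>0$,
\[
\PP\Big\{\Big|p^{-1}\sum_k(x_k-\EE x_k)\Big|>C\big(\sqrt{t/p}+t/p\big)\Big\}\le2e^{-t}.
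\]
\end{enumerate}

\section{Proof of Identifiability}\label{sec:id}

Each condition IC$^{(S)}$ concerns only the triple $T=(\Ml,\Mf,\Lambda_{[\cA,]})$. It prescribes $K^2$ entries of $T$, counting symmetric entries once. We collect these entries in a vector $\Pi T$. The remaining requirements, invertibility and distinctness, are open conditions. Passing to $(\Lambda G,FG^{-\T})$ changes $T$ into
\[
T\cdot G=(G^\T\Ml G,\ G^{-1}\Mf G^{-\T},\ \Lambda_{[\cA,]}G).
\]
The derivative of $G\mapsto\Pi(T\cdot G)$ at $G=I$ is
\[
\cL_T(X)=\Pi\big(X^\T\Ml+\Ml X,\ -X\Mf-\Mf X^\T,\ \Lambda_{[\cA,]}X\big).
\]

\begin{lemma}\label{lem:id}
Let $T$ satisfy IC$^{(S)}$, with $\Mf$ positive definite. Then $\cL_T$ is invertible. If $T\cdot G$ also satisfies IC$^{(S)}$, then $G$ is a signed permutation matrix.
\end{lemma}

\begin{proof}
Let $\cL_T(X)=0$. We show that $X=0$ and identify $G$ at the same time. For $S\le2$, the condition $\Mf=I$ makes $X$ antisymmetric and $G$ orthogonal.

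For $S=0$, let $m_1,\dots,m_K$ be the diagonal entries of $\Ml$. Then $(m_r-m_s)X_{rs}=0$, so $X=0$. The columns of $G$ are orthonormal eigenvectors of $\Ml$, so they are signed coordinate vectors.

For $S=1$, which includes $S=2$, use downward induction on $r$. Suppose $Xe_s=0$ and $Ge_s=\pm e_s$ for all $s>r$. By antisymmetry and orthogonality, $Xe_r$ and $Ge_r$ vanish beyond coordinate $r$. Both vectors are annihilated by $\Lambda_{[\cA_r,]}$, whose $r$th column is zero and whose first $r-1$ columns are independent. Both are therefore multiples of $e_r$, so $Xe_r=0$ and $Ge_r=\pm e_r$.

For $S=3$, the loading constraints make $X$ and $G-I$ strictly lower triangular. Since $X\Mf+(X\Mf)^\T$ is diagonal, $X=0$. The matrix $M'=G^{-1}\Mf G^{-\T}$ is diagonal, so $G^{-1}\Mf=M'G^\T$ is both lower and upper triangular. Hence $G=I$.

For $S=4$, invertibility of the blocks $\Lambda_{[\cA_r,-r]}$ makes $X$ and $G$ diagonal. The unit diagonal of $\Mf$ then gives $X_{rr}=0$ and $G_{rr}=\pm1$.

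For $S=5$, the constraints read $X=0$ and $G=I$.
\end{proof}

In this notation, the matrix of Section~\ref{sec:results} is $X=-\cL_{T^*}^{-1}\Pi(0,0,\xi_{[\cA,]})$ for every $S$. For large $N$ and $J$, the true triple $T^*$ stays in a compact set on which Lemma~\ref{lem:id} applies. Hence $\cL_{T^*}^{-1}$ is bounded.

\section{Proof of Theorem~\ref{thm:cons}}

\subsection{A Deterministic Stability Bound}

For any pair $(\Lambda,F)$, define the $N\times J$ matrix $R$ and the normalized scores by
\begin{equation}\label{eq:scores}
R_{ij}=l'_{ij}(\lambda_j^\T f_i),\qquad g_j=\frac1N\sum_iR_{ij}f_i,\qquad h_i=\frac1J\sum_jR_{ij}\lambda_j,\qquad\gamma=\av g+\av h.
\end{equation}

\begin{lemma}\label{lem:stab}
Assume \eqref{eq:curv}, and let the eigenvalues of $\Ml$ and $\Mf$ lie in $[1/\kappa,\kappa]$. There is $c>0$ such that, if $\|R\|\le c\sqrt{NJ}$, every free maximizer has rank $K$ and a factorization $\tilde F\tilde\Lambda^\T$ satisfying, for all $i$ and $j$,
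\begin{align*}
\av{\tilde\Lambda-\Lambda}+\av{\tilde F-F}&\lesssim\gamma,\\
\|\tilde\lambda_j-\lambda_j\|&\lesssim\|g_j\|+\big(\|\lambda_j\|+N^{-1/2}\|R_{[,j]}\|\big)\gamma,\\
\|\tilde f_i-f_i\|&\lesssim\|h_i\|+\big(\|f_i\|+J^{-1/2}\|R_{[i,]}\|\big)\gamma.
\end{align*}
All constants depend only on $K,\kappa,b_L,b_U$.
\end{lemma}

\begin{proof}
Let $\hat\Theta$ be a free maximizer. Put $\Delta=\hat\Theta-F\Lambda^\T$ and $d=\|\Delta\|_F/\sqrt{NJ}$. Since $L(\hat\Theta)\ge L(F\Lambda^\T)$, strong concavity gives
\begin{equation}\label{eq:basic}
\tfrac12b_Ld^2\le(NJ)^{-1}\operatorname{tr}(R^\T\Delta).
\end{equation}
As $\Delta$ has rank at most $2K$, the right side is at most $\sqrt{2K}\,cd$. Thus $d\le2\sqrt{2K}\,c/b_L$, which is small when $c$ is small.

Next we factorize $\hat\Theta$. Put
\[
\tilde F=\hat\Theta\Lambda(\Lambda^\T\Lambda)^{-1}=F+v,\qquad v=\Delta\Lambda(\Lambda^\T\Lambda)^{-1},
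\]
so that $\av v\le\sqrt\kappa\,d$. For small $c$, the $K$ singular values of $\tilde F/\sqrt N$ lie in $[1/(2\sqrt\kappa),2\sqrt\kappa]$. The columns of $\tilde F$ are then independent vectors in the column space of $\hat\Theta$, and so form a basis of it. Hence $\hat\Theta=\tilde F\tilde\Lambda^\T$ for some $\tilde\Lambda=\Lambda+u$. From $\tilde Fu^\T=\Delta-v\Lambda^\T$ we obtain $\av u\lesssim d$.

Now substitute $\Delta=Fu^\T+v\Lambda^\T+vu^\T$ into \eqref{eq:basic}:
\[
\tfrac12b_Ld^2\le\av g\av u+\av h\av v+c\av u\av v\le C\gamma d+Ccd^2 .
\]
The constant $C$ does not depend on $c$. For small $c$ the last term is absorbed, and $d\lesssim\gamma$. This proves the first bound.

Finally, $\tilde\lambda_j$ maximizes $x\mapsto N^{-1}\sum_il_{ij}(x^\T\tilde f_i)$ over all of $\RR^K$. This function is strongly concave with modulus $b_L/(4\kappa)$. So $\|\tilde\lambda_j-\lambda_j\|$ is at most $4\kappa/b_L$ times the norm of its gradient at $\lambda_j$, which equals
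\[
g_j+\frac1N\sum_iR_{ij}v_i+\frac1N\sum_i\big\{l'_{ij}(\lambda_j^\T\tilde f_i)-l'_{ij}(\lambda_j^\T f_i)\big\}\tilde f_i .
\]
By the Cauchy--Schwarz inequality, the last two terms have norms at most $N^{-1/2}\|R_{[,j]}\|\av v$ and $b_U\|\lambda_j\|\av v\av{\tilde F}$. This proves the second bound. For small $c$, the singular values of $\tilde\Lambda/\sqrt J$ lie in the same interval as those of $\tilde F/\sqrt N$, and the third bound follows in the same way.
\end{proof}

\subsection{The Score at the Linear Approximation}\label{sec:oracle}

We apply Lemma~\ref{lem:stab} at $\Lambda^\circ=\Lambda^*+\xi$ and $F^\circ=F^*+\zeta$, with $\xi$ and $\zeta$ from \eqref{eq:oracle}. No identifiability condition is used in this step. Put $\bar r=n^{-1}+(N\vee J)^{-1/2}$.

\begin{proposition}\label{prop}
Under Assumptions \ref{as1}--\ref{as3}, there are random variables $r,r_j,r_i'$, all $O_*(1/n)$, such that the following hold w.h.p.
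\begin{enumerate}[label=(\roman*)]
\item Every free maximizer has rank $K$ and a factorization $\tilde F\tilde\Lambda^\T$ with
\begin{gather*}
\av{\tilde\Lambda-\Lambda^\circ}+\av{\tilde F-F^\circ}+\|\tilde M_{\lambda\lambda}-\Ml^*\|+\|\tilde M_{ff}-\Mf^*\|\lesssim r,\\
\|\tilde\lambda_j-\lambda_j^\circ\|\lesssim r_j,\qquad\|\tilde f_i-f_i^\circ\|\lesssim r_i'\qquad\text{for all }i,j.
\end{gather*}
\item $\av\xi\lesssim N^{-1/2}$, $\av\zeta\lesssim J^{-1/2}$ and $\max_{i,j}(\|\xi_j\|+\|\zeta_i\|+r_j+r_i')\lesssim\sqrt{\ell/n}$.
\item $r\lesssim\bar r$, and $r_j\lesssim\|\xi_j\|+\bar r$ for $j\in\cA$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each definition and bound below has a counterpart with individuals and items interchanged. We mark the counterparts by primes. Let $Z=(z_{ij})$ and $\nu_j=1+N^{-1/2}\|Z_{[,j]}\|$, and put
\[
s_j=\|\xi_j\|+\Big\|\frac1N\sum_i(w_{ij}-\EE w_{ij})f_i^*f_i^{*\T}\Big\|,\qquad
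a_j=\frac1N\sum_i(z_{ij}I-w_{ij}f_i^*\lambda_j^{*\T})\zeta_i .
\]

\noindent\textbf{Step 1: moments.}
The vector $\xi_j$ is an average of $z_{1j},\dots,z_{Nj}$ with bounded deterministic coefficients. So (P1) gives $s_j=O_*(N^{-1/2})$. The $s_j$ are independent, because they depend on different items.

The summands of $a_j$ depend on different individuals, so they too are independent. Each is $O_*(J^{-1/2})$. Each has mean $O(1/J)$, because all but one of the $J$ centered terms of $\zeta_i$ are independent of $Y_{ij}$. Hence (P1) gives
\begin{equation}\label{eq:a}
\|a_j\|\le C/J+O_*\big((NJ)^{-1/2}\big).
\end{equation}
The $\xi_j$ are independent and centered, so also $J^{-1}\xi^\T\Lambda^*=O_*((NJ)^{-1/2})$. Define
\begin{align*}
r&=n^{-1}+\av a+\av{a'}+\|J^{-1}\xi^\T\Lambda^*\|+\|N^{-1}\zeta^\T F^*\|,\\
r_j&=\|a_j\|+s_j\|\xi_j\|+\nu_jr .
\end{align*}
Then $r\le C/n+O_*((NJ)^{-1/2})$ and $\nu_j=O_*(1)$. In particular, $r$ and $r_j$ are $O_*(1/n)$.

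\medskip\noindent\textbf{Step 2: high-probability bounds.}
By (P2) with $\varepsilon=1/2$, w.h.p.\ $r\lesssim\bar r$ and $\|a_j\|\lesssim\bar r$ for $j\in\cA$. By the second statement in (P2), w.h.p.\ $\nu_j\lesssim1$ for $j\in\cA$, and
\begin{equation}\label{eq:s}
\av\xi^2\le\Big(\frac1J\sum_js_j^4\Big)^{1/2}\lesssim\frac1N .
\end{equation}
By (P3) with $t$ a large multiple of $\ell$, and a union bound, w.h.p.\ for all $i$ and $j$,
\[
\|\xi_j\|\lesssim\sqrt{\ell/N},\qquad|z_{ij}|\lesssim\ell,\qquad N^{-1}\sum_k|z_{kj}|\lesssim1 .
\]
The first bound gives $s_j\lesssim1$, since the $w_{ij}$ are bounded. The product of the other two gives $\nu_j\lesssim\sqrt\ell$. By the Cauchy--Schwarz inequality, $\|a_j\|\lesssim\nu_j\av\zeta\lesssim\sqrt{\ell/n}$. Since $\bar r\le2n^{-1/2}$, parts (ii) and (iii) follow.

We also need a crude bound on $\|Z\|$. Separating the terms with $j=k$ and applying (P1) to the others,
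\[
\frac{\|Z\|^4}{(NJ)^2}\le\frac{\|Z^\T Z\|_F^2}{(NJ)^2}=\frac1{J^2}\sum_{j,k}\Big(\frac1N\sum_iz_{ij}z_{ik}\Big)^2=O_*(1/n).
\]
Thus $\|Z\|\le n^{-1/8}\sqrt{NJ}$ w.h.p. On this event, \emph{Lemma~\ref{lem:stab} applies at every pair whose rows are uniformly within $o(1)$ of the true rows}, because such a pair has $\|R-Z\|_{\max}=o(1)$. In particular it applies at $(\Lambda^\circ,F^\circ)$, where $N^{-1/2}\|R_{[,j]}\|\le\nu_j$.

\medskip\noindent\textbf{Step 3: the score.}
Work on the events of Step 2, and evaluate \eqref{eq:scores} at $(\Lambda^\circ,F^\circ)$. By \eqref{eq:curv} and Taylor's formula,
\[
R_{ij}=z_{ij}-w_{ij}(f_i^{*\T}\xi_j+\lambda_j^{*\T}\zeta_i)+O(\|\xi_j\|^2+\|\zeta_i\|^2).
\]
Multiply by $f_i^*+\zeta_i$ and average over $i$:
\[
g_j=\frac1N\sum_i\big(z_{ij}f_i^*-w_{ij}f_i^*f_i^{*\T}\xi_j\big)+a_j+O\big(\|\xi_j\|^2+\av\zeta^2\big).
\]
By the definition of $\xi_j$, the first sum vanishes when $w_{ij}$ is replaced by $\EE w_{ij}$. Therefore
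\[
\|g_j\|\lesssim s_j\|\xi_j\|+\|a_j\|+1/n\le r_j .
\]
Taking the root mean square of the middle expression and using \eqref{eq:s} gives $\av g\lesssim r$. By symmetry, $\gamma\lesssim r$. Lemma~\ref{lem:stab} now gives all of (i) except the bounds on the second-moment matrices. For these, expand $\tilde\Lambda=\Lambda^*+\xi+(\tilde\Lambda-\Lambda^\circ)$ to obtain
\[
\|\tilde M_{\lambda\lambda}-\Ml^*\|\lesssim\|J^{-1}\xi^\T\Lambda^*\|+\av\xi^2+\av{\tilde\Lambda-\Lambda^\circ}\lesssim r.\qedhere
\]
\end{proof}

\subsection{Consistency under IC$^{(0)}$--IC$^{(5)}$}\label{sec:gauge}

Work on the event of Proposition~\ref{prop}. Take any free maximizer, and let $\tilde T$ be the triple of its factorization $(\tilde\Lambda,\tilde F)$. Put $x=\sum_{j\in\cA}\|\xi_j\|$ and $r_\cA=r+\sum_{j\in\cA}r_j$. Then
\[
\tilde T-T^*=(0,0,\xi_{[\cA,]})+O(r_\cA),\qquad x+r_\cA\lesssim\sqrt{\ell/n}\to0 .
\]
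The map $(T,G)\mapsto\Pi(T\cdot G)$ has bounded first and second derivatives near $(T^*,I)$, and $\cL_{T^*}^{-1}$ is bounded. By the implicit function theorem, $\Pi(\tilde T\cdot G)=\Pi T^*$ has a solution
\[
G=I-\cL_{T^*}^{-1}\Pi(\tilde T-T^*)+O(\|\tilde T-T^*\|^2).
\]
Consequently,
\begin{equation}\label{eq:G}
\|G-I\|\lesssim x+r_\cA,\qquad\|G-I-X\|\lesssim x^2+r_\cA .
\end{equation}

By \eqref{eq:G} and Proposition~\ref{prop}, every row of $(\tilde\Lambda G,\tilde FG^{-\T})$ is within $O(\sqrt{\ell/n})$ of the true row. This pair therefore lies in the box and satisfies the open requirements of IC$^{(S)}$. It satisfies the equality requirements by the choice of $G$, so it is feasible for \eqref{eq:mle}. Its product maximizes $L$ over all matrices of rank at most $K$, so it solves \eqref{eq:mle}.

It follows that the product of \emph{any} solution of \eqref{eq:mle} is a free maximizer. Apply the construction above to that maximizer. The given solution and the constructed pair factorize the same matrix of rank $K$, so they differ by an invertible transformation. By Lemma~\ref{lem:id}, this transformation is a signed permutation. After removing it,
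\begin{equation}\label{eq:rep}
\hat\lambda_j=G^\T\tilde\lambda_j,\qquad\hat f_i=G^{-1}\tilde f_i\qquad\text{for all }i,j.
\end{equation}
This proves Theorem~\ref{thm:cons}(i).

Proposition~\ref{prop}(iii) gives $r_\cA\lesssim x+\bar r$. Hence
\[
\av{\hat\Lambda-\Lambda^*}\lesssim N^{-1/2}+\bar r+x,\qquad\av{\hat F-F^*}\lesssim J^{-1/2}+\bar r+x .
\]
Here $\bar r\lesssim\min(N^{-1/2}+J^{-1},\,J^{-1/2}+N^{-1})$. If $S=0$, then $x=0$, which proves (ii). If $S\ge1$, then (P3) gives $x\lesssim\sqrt{\epsilon_N/N}$ with probability at least $1-e^{-\epsilon_N}$, which proves (iii).\qed

\section{Proof of Theorem~\ref{thm:main}}

We have $X=O_p(N^{-1/2})$ and, by \eqref{eq:G}, $G=I+X+O_p(1/n)$. Proposition~\ref{prop} and \eqref{eq:rep} give
\begin{equation}\label{eq:exp}
\begin{aligned}
\hat\lambda_j-\lambda_j^*&=\xi_j+X^\T\lambda_j^*+O_p(1/n),\\
\hat f_i-f_i^*&=\zeta_i-Xf_i^*+O_p(1/n),\\
\hat M_{ff}-\Mf^*&=-X\Mf^*-\Mf^*X^\T+O_p(1/n).
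\end{aligned}
\end{equation}
It remains to standardize these expansions.

\subsection{Standardization}

Let $W$ stack $\zeta_i$ and the $\xi_k$ with $k\in\cA\cup\{j\}$. Let $\Gamma$ be the block diagonal matrix of their covariances. Its eigenvalues are of exact order $1/J$ in the block of $\zeta_i$, and of exact order $1/N$ in the other blocks. The coordinates of $\Gamma^{-1/2}W$ are linear combinations of the independent scores, with coefficients $O(n^{-1/2})$. Their covariance matrix tends to $I$, since different $\xi_k$ share no score and $\xi_k$ shares only $z_{ik}$ with $\zeta_i$. Lyapunov's central limit theorem gives $\Gamma^{-1/2}W\dto\cN(0,I)$.

Let $\Gamma^*$ have the blocks $\Psi_i$ and $\Phi_k$, and let $\hat\Gamma$ be its plug-in version. By (P1) and $\EE z_{ij}^2=\EE w_{ij}$, we have $\Gamma^{-1/2}\Gamma^*\Gamma^{-1/2}\pto I$. The same holds for $\hat\Gamma$. Indeed, by Theorem~\ref{thm:cons}(i) and \eqref{eq:curv}, plugging in changes all of $\lambda_j^*,f_i^*,z_{ij},w_{ij}$ by $o_p(1)$ uniformly, and the relevant averages of $|z_{ij}|$ are $O_p(1)$.

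Each form in \eqref{eq:forms} equals $QW$ for a deterministic matrix $Q$ of fixed size. Its covariance matrix in Theorem~\ref{thm:main} is $Q\Gamma^*Q^\T$, with plug-in version $\hat Q\hat\Gamma\hat Q^\T$.

\begin{lemma}\label{lem:clt}
Suppose that a random vector $E$ and a deterministic sequence $\sigma>0$ satisfy
\begin{equation}\label{eq:crit}
\lambda_{\min}(Q\Gamma Q^\T)\gtrsim\sigma^2,\qquad E=QW+o_p(\sigma),\qquad(\hat Q-Q)\Gamma^{1/2}=o_p(\sigma).
\end{equation}
Then $\Sigma^{-1/2}E\dto\cN(0,I)$, both for $\Sigma=Q\Gamma^*Q^\T$ and for $\Sigma=\hat Q\hat\Gamma\hat Q^\T$.
\end{lemma}

\begin{proof}
Put $\Sigma_0=Q\Gamma Q^\T$. The matrix $P=\Sigma_0^{-1/2}Q\Gamma^{1/2}$ has orthonormal rows. Passing to subsequences along which $P$ converges shows that $\Sigma_0^{-1/2}E=P\Gamma^{-1/2}W+o_p(1)\dto\cN(0,I)$.

Also $\Sigma_0^{-1/2}\hat Q\Gamma^{1/2}=P+o_p(1)$, so $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}\pto I$ for both choices of $\Sigma$. Thus $B=\Sigma^{-1/2}\Sigma_0^{1/2}$ satisfies $B^\T B\pto I$. As a product of two positive definite matrices, $B$ has positive real eigenvalues. The only orthogonal matrix with nonnegative real eigenvalues is $I$, so compactness gives $B\pto I$. Slutsky's theorem completes the proof.
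\end{proof}

The matrix $Q$ is a Lipschitz function of $(T^*,\lambda_j^*,f_i^*)$ in a fixed neighborhood of the true value. So \eqref{eq:exp} gives $\hat Q-Q=O_p(n^{-1/2})$, and $(\hat Q-Q)\Gamma^{1/2}=O_p(1/n)$. Hence \emph{the last two conditions in \eqref{eq:crit} hold whenever $n\sigma\to\infty$}.

\subsection{Limiting Distributions under IC$^{(0)}$--IC$^{(5)}$}

To check the first condition in \eqref{eq:crit}, it suffices to find, for each unit vector $y$, an input $W_0$ with $QW_0=y$ and $\|\Gamma^{-1/2}W_0\|\lesssim1/\sigma$. Indeed, then
\[
1=y^\T QW_0\le\|\Gamma^{1/2}Q^\T y\|\,\|\Gamma^{-1/2}W_0\|.
\]
Coordinates of $W_0$ that we do not specify are zero. For $S\ge1$, call $X_0$ \emph{admissible} if it satisfies the second line of \eqref{eq:X}. For such a matrix, the input $\xi_k=-X_0^\T\lambda_k^*$, $k\in\cA$, produces $X=X_0$ and has $\|\Gamma^{-1/2}W_0\|\lesssim\sqrt N\|X_0\|$.

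\medskip\noindent\textbf{Part (i).}
Put $y$ in the free coordinates of $\xi_j$. These do not enter \eqref{eq:X}, so $X=0$ and $QW_0=y$. We may take $\sigma=N^{-1/2}$, and $n\sigma\to\infty$ because $\sqrt N/J\to0$.

\medskip\noindent\textbf{Part (iii).}
Let $B$ be symmetric with $\mathrm{free}(B)=y$ and zeros in the prescribed positions. The matrix $X_0=-B(\Mf^*)^{-1}/2$ is bounded and admissible, and it produces $y$. Again we may take $\sigma=N^{-1/2}$.

\medskip\noindent\textbf{Part (ii).}
The input $\zeta_i=y$ allows $\sigma=J^{-1/2}$. In case (a), $n\sigma\to\infty$ and we are done.

In cases (b) and (c), we claim that the first condition in \eqref{eq:crit} holds with
\begin{equation}\label{eq:sigma}
\sigma=J^{-1/2}+\|f_i^*\|N^{-1/2}.
\end{equation}
We may assume that $v=(\Mf^*)^{-1}f_i^*$ is nonzero. It suffices to find $B$ with $Bv=y$ and $\|B\|\lesssim1/\|v\|$ such that $X_0=-B(\Mf^*)^{-1}$ is admissible. In case (b), take
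\[
B=\{yv^\T-vy^\T+(y^\T v)I\}/\|v\|^2 ,
\]
for which $B+B^\T$ is diagonal. In case (c), let row $k$ of $B$ have the single entry $y_k/v_s$ in column $s$, where $s\ne k$ is one of the two given coordinates. Then $B$ has zero diagonal. This proves the claim.

If $f_i^*$ stays away from zero, as it does in case (c), then $\sigma\gtrsim n^{-1/2}$ and we are done. To include small or zero $f_i^*$ in case (b), we use a sharper remainder bound, proved in Section~\ref{sec:small}.

\begin{lemma}\label{lem:small}
With $\beta=(nJ)^{-1/2}+\|f_i^*\|/n$, we have $\hat f_i-f_i^*=\zeta_i-Xf_i^*+O_p(\beta)$.
\end{lemma}

Since $1/n\le1/N+1/J$, we have $\beta=o(\sigma)$ for $\sigma$ in \eqref{eq:sigma}. This gives the second condition in \eqref{eq:crit}, and also $\hat f_i-f_i^*=O_p(\sigma)$. The matrix $\hat Q-Q$ acts only on the $\xi_k$, so
\[
\|(\hat Q-Q)\Gamma^{1/2}\|\lesssim N^{-1/2}\big\{\|\hat f_i-f_i^*\|+\|f_i^*\|\,o_p(1)\big\}=o_p(\sigma).
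\]
Lemma~\ref{lem:clt} completes the proof.\qed

\section{Proofs of Lemma~\ref{lem:small} and Example~\ref{ex}}

This section is needed only for the factors, and only when $\sqrt J/N\not\to0$. Each proof applies Lemma~\ref{lem:stab} at a different point.

\subsection{Proof of Lemma~\ref{lem:small}}\label{sec:small}

We use the familiar device of leaving out one observation. Apply Proposition~\ref{prop} to the data without individual $i$. Let $(\Lambda^-,F^-)$ be the resulting factorization of a free maximizer, chosen as a function of those data. Let $\xi^-$ be the corresponding version of $\xi$. The $\zeta_k$ with $k\ne i$ are unchanged. The matrix $u=\Lambda^--\Lambda^*$ is independent of the responses of individual $i$, and
\[
\max_j\|u_j\|=o_p(1),\qquad\av u=O_p(n^{-1/2}),\qquad\av{u-\xi^-}=O_p(1/n).
\]

Insert $f_i^\circ$ as row $i$ of $F^-$, and evaluate \eqref{eq:scores} at the resulting pair. The score of the reduced likelihood vanishes at $(\Lambda^-,F^-)$. So $h_k=0$ for $k\ne i$, and $g_j=R_{ij}f_i^\circ/N$. In particular, $\av g=O_p(\|f_i^\circ\|/N)=O_p(\beta)$. Taylor's formula gives
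\begin{align*}
h_i={}&\frac1J\sum_j\big(z_{ij}\lambda_j^*-w_{ij}\lambda_j^*\lambda_j^{*\T}\zeta_i\big)+\frac1J\sum_jz_{ij}u_j-\Big(\frac1J\sum_jw_{ij}\lambda_j^*u_j^\T\Big)f_i^*\\
&+O_p\big(\|f_i^*\|\av u^2+\av u\|\zeta_i\|+\|\zeta_i\|^2\big).
\end{align*}
The first term is $O_p(1/J)$, as in Step 3 of Section~\ref{sec:oracle}. The second is $O_p((nJ)^{-1/2})$, by its variance given $u$. The matrix in the third term is $O_p(1/n)$. To see this, replace $u_j$ by $\xi_j^-$ at a cost of $O_p(1/n)$, after which the summands are independent, centered and $O_*(N^{-1/2})$. Thus $h_i=O_p(\beta)$, and $\gamma=O_p(\beta)$.

Lemma~\ref{lem:stab} gives a factorization $(\bar\Lambda,\bar F)$ of $\hat F\hat\Lambda^\T$ with $\bar f_i=f_i^\circ+O_p(\beta)$. Since $\beta\lesssim1/n$, it also satisfies $\av{\bar F-F^\circ}=O_p(1/n)$. The matrix $\tilde F$ in \eqref{eq:rep} obeys the same average bound and has the same column space. So $\tilde F=\bar F\{I+O_p(1/n)\}$, and
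\[
\hat f_i=\{I-X+O_p(1/n)\}\{f_i^*+\zeta_i+O_p(\beta)\}=f_i^*+\zeta_i-Xf_i^*+O_p(\beta).
\]
This proves the lemma.\qed

\subsection{Proof of the Limit in Example~\ref{ex}}\label{sec:ex}

Evaluate \eqref{eq:scores} at $(\Lambda^\circ,F^*)$. Here $\xi_j\sim\cN(0,I/N)$, and the $R_{ij}=z_{ij}-\xi_j^\T f_i^*$ are least squares residuals. So $g_j=0$, and $R_{ij}$ is centered and uncorrelated with $\xi_j$. Each $h_i$ is therefore an average of $J$ independent centered terms, and $h_i=O_*(J^{-1/2})$. By Lemma~\ref{lem:stab}, the fitted matrix $\hat\Theta=\hat F\hat\Lambda^\T$ has a factorization with
\[
\tilde\lambda_1=e_1+\xi_1+O_p(J^{-1/2}),\qquad\tilde f_1=\sqrt2e_1+O_p(J^{-1/2}),\qquad\tilde M_{ff}=I+O_p(J^{-1/2}).
\]
All three identifiability conditions impose $\hat\lambda_{12}=0$ and $(\hat M_{ff})_{11}=1$, and $\hat\lambda_{11}>0$ with probability tending to one. So the first column of $\hat F$ is the first column of $\hat\Theta$ divided by its root mean square. Since $J=N^3$,
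\[
\hat f_{11}=\frac{\tilde\lambda_1^\T\tilde f_1}{(\tilde\lambda_1^\T\tilde M_{ff}\tilde\lambda_1)^{1/2}}
=\frac{\sqrt2\,(1+\xi_{11})}{\{(1+\xi_{11})^2+\xi_{12}^2\}^{1/2}}+O_p(N^{-3/2})
=\sqrt2-\frac{\xi_{12}^2}{\sqrt2}+O_p(N^{-3/2}).
\]
The claim follows because $N\xi_{12}^2\sim\chi_1^2$.\qed

\end{document}
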